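# Near-optimal robust Bayes classifiers for every distribution of missing patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Robust Bayes Classifier avoids assumptions about the missing data mechanism by bounding the posterior probabilities over all completions of the training set. Its intervals widen with every incomplete attribute, and many cases may be left unclassified. This paper determines how much of this loss is unavoidable. We consider the naive Bayes model with $m$ binary attributes and $n$ labeled cases in a class. For every distribution $\pi$ of the set of missing attributes, we identify the smallest possible width of log-likelihood intervals that are valid under all mechanisms. Up to a factor $(mn)^{o(1)}$, it is the value of an explicit convex program, and it is attained by frequencies in which each entry is weighted according to the missing pattern of its case. The optimal width can be of order $\sqrt m$ where the completion intervals have width at least of order $m$. The lower bound rests on a new coupling theorem: every nonnegative subgaussian vector can be reduced coordinatewise so that, added to Gaussian noise, it imitates a deterministic shift.

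*Keywords:* Bayes classifier; Missing data; Probability intervals; Minimax optimality; Gaussian coupling

## 1. Introduction

A classifier trained on an incomplete database must account for the process that deleted the entries, and the database does not in general identify this process. The *Robust Bayes Classifier* (RBC) of Ramoni and Sebastiani [18] therefore considers every completion of the database and classifies a case only when its posterior intervals single out one class. The same principle underlies Manski's worst-case bounds [15], the conservative treatment of missing data in the naive credal classifier [5], and the certification of naive Bayes predictions [3]. Its price is coverage: on one of the databases in [18], only 6.51% of the cases are classified.

When the class is always reported, the RBC intervals are tight with respect to the completions. However, many completions are implausible under the independence assumption on which the classifier is built. Tightness thus leaves the basic question open: *how narrow can the intervals be if we trust the model and assume nothing about the deletion process?*

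Recent statistical work answers related questions for particular families of patterns, or in the worst case over patterns. Liu et al. [12] study mean estimation under budgets on the number of corrupted entries. Ma et al. [13,14] and Verchand et al. [21] obtain rates when a given fraction of the cases is informatively deleted. Their multivariate results for this model cover cases that are wholly present or wholly absent, or a fixed number of patterns, and [21] raises the problem of many patterns. Caramanis et al. [4] treat partial patterns and derive lower bounds from independently masked coordinates. The class of all mechanisms with a prescribed pattern distribution $\pi$ is defined in [13, Eq. (3)], but none of these results gives the attainable accuracy as a function of $\pi$.

This paper gives that function for the naive Bayes model, up to a subpolynomial factor and with no restriction on $\pi$. There may be exponentially many patterns and no complete case.

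The first contribution is an interval estimator based on weighted frequencies. It is valid under every deletion process, and its expected width is $O(\Psi_n(\pi))$, where $\Psi_n(\pi)$ is the value of a convex program (Theorem 1). The second and main contribution is that no valid method improves on $\Psi_n(\pi)$ by more than a factor $\exp(O(\log^{2/3}(2mn)))$ (Theorem 3). Hence correlations of any order among the observed entries add almost nothing to their weighted first moments.

Near-optimality of linear estimators is classical for convex parameter sets in Gaussian noise [6]. Here convex duality only supplies a deletion process that imitates the first moments of a wrong model, whereas a lower bound needs one that imitates the whole distribution. The coupling theorem of Section 4 closes this gap.

## 2. Naive Bayes classifiers

We assume that the class is always reported, so that each class can be treated separately. Fix a class with $n$ training cases $x_1,\dots,x_n\in\{0,1\}^m$. The cases are independent, and their attributes are independent with means $p\in\Theta=[0.1,0.9]^m$. The log-likelihood of a new case $e\in\{0,1\}^m$ is
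$$\ell_p(e)=\sum_i\big[e_i\log p_i+(1-e_i)\log(1-p_i)\big].$$
The posterior log-odds of two classes are the prior log-odds plus the difference of two such quantities. We have
$$\|p-p'\|_1\le\max_e|\ell_p(e)-\ell_{p'}(e)|\le10\|p-p'\|_1, \tag{1}$$
where the first inequality follows by choosing each $e_i$ to be at least as likely under $p$ as under $p'$.

A *deletion process* chooses *patterns* $R_1,\dots,R_n\subseteq\{1,\dots,m\}$ as an arbitrary randomized function of the complete data. The database $\mathcal D$ consists of the patterns and the entries $x_{ji}$ with $i\notin R_j$. The process has *pattern distribution* $\pi$ if the pairs $(x_j,R_j)$ are independent and identically distributed with $R_j\sim\pi$. The dependence of $R_j$ on $x_j$ remains arbitrary. If $R_j$ is independent of $x_j$, data are *Missing Completely at Random* (MCAR).

**Definition 1** (*Validity*). An *interval estimator* computes from $\mathcal D$ an interval $I(e)$ for each case $e$. Its *width* is the largest length of these intervals. It is *valid* if, for every $p\in\Theta$ and every deletion process, with probability at least $0.9$ we have $\ell_p(e)\in I(e)$ for all $e$.

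For comparison, if attribute $i$ is missing $k_i$ times, the RBC interval for $p_i$ has length $k_i/(n+\alpha)$, where $\alpha$ is the prior precision in the class [18]. Its interval for $\ell_p(e)$ thus has length at least $\sum_j|R_j|/(n+\alpha)$, essentially the average number of missing entries per case.

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $|\cdot|$ is the Euclidean norm of a vector. Products, quotients, inequalities and positive parts of vectors are taken coordinatewise. We write $\mathrm{KL}$ for relative entropy and $\mathrm I$ for mutual information.

A vector $\xi$ with law $P$ is *$\sigma$-subgaussian* if $E\exp\langle\lambda,\xi-E\xi\rangle\le\exp(\sigma^2|\lambda|^2/2)$ for all $\lambda$. By the variational formula
$$\log E_P\exp f=\sup_\nu\big[E_\nu f-\mathrm{KL}(\nu\|P)\big], \tag{2}$$
this is equivalent to
$$|E_\nu\xi-E_P\xi|^2\le2\sigma^2\,\mathrm{KL}(\nu\|P)\quad\text{for all laws }\nu. \tag{3}$$

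## 3. Robust estimation

This section defines $\Psi_n(\pi)$, constructs an estimator of that width, and derives the dual form needed for the lower bound.

### 3.1. Weighted frequencies

Let $\Omega$ be the support of $\pi$, let $R\sim\pi$, and let $\varepsilon$ be uniform on $\{-1,1\}^m$. For $w:\Omega\to\mathbb R^m$, put $\bar w=Ew(R)$, $\|w_i\|_\pi^2=Ew_i(R)^2$ and
$$F(w)=\max E\langle w(R),\varepsilon\rangle,$$
where the maximum is over all couplings of $R$ and $\varepsilon$. This is the sign version of Fernique's functional (see [20]). It measures the bias that a deletion process can induce in a weighted count. It is nonnegative and does not change when a constant vector is added to $w$. Linear programming duality gives
$$F(w)=\min_{t:\,Et(R)=0}\ E\max_{R\in\Omega}\big[\langle w(R),\varepsilon\rangle-t(R)\big]. \tag{4}$$

We also use the contraction principle [16]. For a finite family of vectors $b(k)$ and numbers $t(k)$, and a 1-Lipschitz function $\psi$, it states that
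$$E\max_k\Big[\sum_i\varepsilon_i\psi(b_i(k))-t(k)\Big]\le E\max_k\Big[\sum_i\varepsilon_ib_i(k)-t(k)\Big]. \tag{5}$$
Eqs. (4) and (5) imply $F(w^+)\le F(w)$.

**Definition 2** (*Pattern width*). A *weighting* is a map $w:\Omega\to[0,\infty)^m$ with $w_i(R)=0$ whenever $i\in R$. The *pattern width* is the minimum over all weightings
$$\Psi_n(\pi)=\min_w\Big\{F(w)+\sum_i(1-\bar w_i)^++\frac1{\sqrt n}\sum_i\|w_i\|_\pi\Big\}. \tag{6}$$

The three terms account for informative deletion, underweighted attributes and sampling error. The objective is convex and coercive, so the minimum exists. Since $(1-\bar w_i)^++\bar w_i/\sqrt n\ge1/\sqrt n$, we have $m/\sqrt n\le\Psi_n(\pi)\le m$.

Let $w$ attain the minimum, put $b=w-\bar w$, and let $t$ attain the minimum in Eq. (4) for $b$. For patterns $R\notin\Omega$, set $w_i(R)=\bar w_i1\{i\notin R\}$, $b(R)=w(R)-\bar w$ and $t(R)=\sum_{i\in R}\bar w_i$. Define
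$$r=20\Psi_n(\pi)+\frac2n\sum_jt(R_j)+\frac1n\sum_i\Big(\sum_jb_i(R_j)^2\Big)^{1/2},$$
$$\mathcal C=\Big\{p\in\Theta:\ \sum_i\Big|\frac1n\sum_jw_i(R_j)(x_{ji}-p_i)\Big|\le r\Big\}.$$
The set $\mathcal C$ depends only on $\mathcal D$. It is a weighted $\ell_1$ ball around the weighted frequencies. Let $I(e)$ be the range of $\ell_p(e)$ over $p\in\mathcal C$.

**Theorem 1.** *This estimator is valid. For every $p\in\Theta$ and every deletion process with pattern distribution $\pi$, its expected width is at most $430\,\Psi_n(\pi)$.*

**Proof.** Write $\Psi=\Psi_n(\pi)$. The function $\varphi(x)=\max_{R\in\Omega}[\langle b(R),x\rangle-t(R)]$ is convex and satisfies $E\varphi(\varepsilon)=F(w)$. It is nonnegative because $b$ and $t$ have mean zero. For every pattern $R$, including those outside $\Omega$, we have $\langle b(R),x\rangle-t(R)\le\varphi(x)$ on $[-1,1]^m$.

For each fixed sequence of $n$ patterns, put
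$$T_i=\frac1n\sum_jb_i(R_j)(x_{ji}-p_i),\qquad s_i=\frac1n\Big(\sum_jb_i(R_j)^2\Big)^{1/2},\qquad\bar t=\frac1n\sum_jt(R_j),$$
so that $E|T_i|\le s_i$. The maxima below range over all sequences and over one further index, at which all these quantities are zero. Let
$$\Gamma=\max\Big[\sum_i(|T_i|-s_i)-2\bar t\Big]\ge0.$$
Let $T_i'$ be computed from an independent copy of the complete data. The columns of the data are independent, so any of them may be exchanged with its copy. Jensen's inequality, these exchanges and Eq. (5) give
$$\begin{aligned}
E\Gamma&\le E\max\Big[\sum_i\varepsilon_i(|T_i|-|T_i'|)-2\bar t\Big]\le2E\max\Big[\sum_i\varepsilon_iT_i-\bar t\Big]\\
&\le\frac2n\sum_jE\varphi\big(\varepsilon(x_j-p)\big)\le2F(w).
\end{aligned}$$
The last step holds because a vector with independent centered coordinates in $[-1,1]$ is a conditional expectation of a uniform sign vector.

The variable $\Gamma'=\sum_i\bar w_i|n^{-1}\sum_j(x_{ji}-p_i)|$ has mean at most $\sum_i\|w_i\|_\pi/\sqrt n$. By Markov's inequality, $\Gamma+\Gamma'\le20\Psi$ with probability at least $0.9$. On this event $p\in\mathcal C$, whichever patterns are chosen. This proves validity.

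Note that $r\ge0$, since $t(R)\ge-\varphi(0)\ge-F(w)$. Put $\hat w_i=n^{-1}\sum_jw_i(R_j)$. Any $p,p'\in\mathcal C$ satisfy $\sum_i\hat w_i|p_i-p_i'|\le2r$, and hence
$$\|p-p'\|_1\le2r+\sum_i(1-\hat w_i)^+.$$
Under pattern distribution $\pi$, we have $Er\le21\Psi$ and $E(1-\hat w_i)^+\le(1-\bar w_i)^++\|w_i\|_\pi/\sqrt n$. The expected $\ell_1$ diameter of $\mathcal C$ is therefore at most $43\Psi$, and Eq. (1) concludes the proof. □

### 3.2. The dual form

**Lemma 1.** *There is a map $V:\Omega\to[0,2]^m$ such that $V(R)$ is 1-subgaussian, $EV\in[0,1]^m$, and*
$$\sum_iEV_i\ge\Psi_n(\pi),\qquad E\big[V_i^21\{i\notin R\}\big]\le1/n\quad\text{for all }i.$$

**Proof.** Let $\mathcal U$ be the set of maps $U(R)=E[\varepsilon\mid R]$ arising from couplings. It is compact, convex and symmetric, and $F(w)=\max_{U\in\mathcal U}E\langle w,U\rangle$. Its members are centered, and they are 1-subgaussian by Jensen's inequality.

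Consider the payoff
$$\sum_i\delta_i-E\langle w,\delta+U-f\rangle.$$
The maximizer chooses $\delta\in[0,1]^m$, $U\in\mathcal U$ and a weighting $f$ with $\|f_i\|_\pi\le n^{-1/2}$ for all $i$. The minimizer chooses $w:\Omega\to\mathbb R^m$, subject only to $w_i(R)\le0$ for $i\in R$. For fixed $w$, the maximum is
$$F(w)+\sum_i(1-\bar w_i)^++n^{-1/2}\sum_i\|w_i^+\|_\pi.$$
This is at least the objective in Eq. (6) at the weighting $w^+$, and hence at least $\Psi_n(\pi)$.

The payoff is affine in each player's choice and the maximizer's set is compact and convex. By the minimax theorem, some $(\delta,U,f)$ secures $\Psi_n(\pi)$ against every $w$. As $w$ ranges over a cone, $V=\delta+U$ must satisfy $V_i=f_i$ for $i\notin R$ and $V_i\ge0$ for $i\in R$. Taking $w=0$ gives $\sum_i\delta_i\ge\Psi_n(\pi)$. □

## 4. Undetectable perturbations

The vector $V$ of Lemma 1 is almost entirely supported on the missing attributes. We would like to use it to raise the hidden values, thereby changing $p$ without changing the database. But adding a random vector makes the attributes dependent, and the result leaves the model. This section shows how to restore independence exactly.

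The next three lemmas involve a parameter $L$, assumed larger than a suitable absolute constant.

### 4.1. Decomposition and stability

The first lemma is in the spirit of the low-entropy decompositions of [2,7]. Its proof is the optimality condition of a rate–distortion problem.

**Lemma 2.** *Let the vector $\xi$ be a function of a finite-valued variable $\omega$, and let $\sigma>0$. There is a finite-valued randomized function $S$ of $\omega$ such that $\xi$ is $\sigma$-subgaussian given each value of $S$, and*
$$2\sigma^2\,\mathrm I(\omega;S)\le E\big|E[\xi\mid S]\big|^2.$$

**Proof.** Among all representations of the law of $\omega$ as a finite mixture of laws $P_s$, maximize $E|E[\xi\mid S]|^2-2\sigma^2\mathrm I(\omega;S)$. By Carathéodory's theorem a bounded number of components suffices, so a maximizer exists. Comparison with the trivial mixture gives the information bound.

For a law $\nu$ on the support of a component $P_s$ and small $\tau>0$, split $P_s=\tau\nu+(1-\tau)\nu_\tau$. The first term of the objective increases by at least $P(S=s)\,\tau|E_\nu\xi-E_{P_s}\xi|^2$. The information increases by $P(S=s)[\tau\,\mathrm{KL}(\nu\|P_s)+O(\tau^2)]$. Letting $\tau\to0$, optimality yields Eq. (3) for $P_s$. □

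This is a continuous maximization over a compact finite-dimensional set, so the maximizer can be selected measurably in the law of $\omega$. We may therefore apply the lemma conditionally.

The second lemma shows that a noisy observation hardly moves the mean of a *nonnegative* subgaussian vector, relative to the size of that mean. The use of two posterior samples is adapted from proofs of the spread lemma [1,17].

**Lemma 3.** *Let $\xi\in[0,1]^d$ be finite-valued and $\sigma$-subgaussian, with $u=\sigma\sqrt L\le1/64$. Let $Y$ be the sum of $\xi$ and an independent standard Gaussian vector. Then*
$$E\big|E[\xi\mid Y]-E\xi\big|^2\le C\sqrt u\,\big(|E\xi|^2+de^{-2L}\big).$$

**Proof.** Add $2e^{-L}$ to every coordinate, so that $\xi\in[2e^{-L},2]^d$, and let $\mu$ be the new mean. It suffices to show that $q=E|E[\xi\mid Y]|^2$ is at most $(1+C\sqrt u)|\mu|^2$.

Let $\xi'$ be an independent copy of $\xi$. For $T=(i_1,\dots,i_k)$, write $\xi^T=\xi_{i_1}\cdots\xi_{i_k}$. Then
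$$M_k:=E\langle\xi,\xi'\rangle^k=\sum_T(E\xi^T)^2.$$
The law $\nu_T$ with density $\xi^T/E\xi^T\le e^{kL}$ has relative entropy at most $kL$. By Eq. (3),
$$M_{k+1}=\sum_T(E\xi^T)^2|E_{\nu_T}\xi|^2\le\big(|\mu|+u\sqrt{2k}\big)^2M_k\le(\alpha+4uk)M_k,$$
where $\alpha=(1+u)|\mu|^2$. With $\lambda=u^{-1/2}$, the binomial series gives
$$\log E\exp\big(\lambda\langle\xi,\xi'\rangle\big)\le-\frac{\alpha}{4u}\log(1-4\sqrt u)\le\frac{\lambda\alpha}{1-4\sqrt u}. \tag{7}$$

Now let $\xi''$ be a conditionally independent copy of $\xi$ given $Y$, so that $q=E\langle\xi,\xi''\rangle$. We claim that $\mathrm I(\xi;\xi'')\le q$. Let $P$ be the law of $\xi$ and $\gamma$ the standard Gaussian law. Put $g_x(y)=\exp(\langle x,y\rangle-|x|^2/2)$ and $g=E_Pg_\xi$. With respect to $P\otimes P\otimes\gamma$, the triple $(\xi,\xi'',Y)$ has density
$$\frac{g_x(y)g_{x''}(y)}{g(y)}=g_{x+x''}(y)\,\frac{\exp\langle x,x''\rangle}{g(y)}.$$
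Its relative entropy from the probability law with density $g_{x+x''}(y)$ is $q-E\log g(Y)$. This is at most $q$, because $E\log g(Y)$ is the relative entropy of $Y$ from $\gamma$. Under the reference law the first two components have law $P\otimes P$, so data processing proves the claim.

Eqs. (2) and (7) now give $\lambda q\le q+\lambda\alpha/(1-4\sqrt u)$, which is the required bound. □

### 4.2. Smoothing

The third lemma concerns a Gaussian vector that may reveal $V$ completely. After enough noise is added to it, a large relative change in the conditional mean of $V$ again requires a large amount of information.

**Lemma 4.** *Suppose $m+1\le e^L$. Let $V\in[h,e^Lh]^m$, with $h>0$, be finite-valued and $\sigma$-subgaussian with mean $\delta$. Let $X\sim N(0,I_m)$ be coupled arbitrarily with $V$. For $\theta\in(0,1)$, put*
$$\rho=e^{-10/\theta}/L,\qquad y=\rho X+\sqrt{1-\rho^2}\,N,$$
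*where $N$ is an independent standard Gaussian vector. Let $P_y$ be the law of $V$ given $y$. Outside a set of values of $y$ of probability at most $e^{-L}$, every law $\nu$ satisfies*
$$\big|(E_\nu V-\tfrac32\delta)^+\big|^2+\big|(\tfrac12\delta-E_\nu V)^+\big|^2\le C\sigma^2e^{4\theta L}\,\mathrm{KL}(\nu\|P_y). \tag{8}$$

**Proof.** For a function $f$ of $V$, let $f_j$ be the Hermite component of degree $j$ of $x\mapsto E[f\mid X=x]$. Then $E[f\mid y]=\sum_j\rho^jf_j(y)$. For $k\ge1$, put $D_k=\lfloor\theta k\rfloor$. We treat the degrees above and below $D_k$ separately.

*High degrees.* Gaussian hypercontractivity [10] states that $\|f_j\|_L\le(L-1)^{j/2}\|f_j\|_2$. Combined with $\|f_j\|_2^2\le\|f\|_{L/(L-1)}\|f_j\|_L$, it gives $\|f_j\|_L\le L^j\|f\|_{L/(L-1)}$.

If $f$ is a monomial of degree at most $k$ in $V$, then $0<f\le e^{kL}Ef$, so that $\|f\|_{L/(L-1)}\le e^kEf$. Hence
$$\Big\|\sum_{j>D_k}\rho^jf_j\Big\|_L\le2(\rho L)^{\theta k}e^kEf\le e^{-8k}Ef.$$
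There are at most $e^{kL}$ such monomials. By Markov's inequality, outside a set of probability at most $\sum_{k\ge1}e^{kL}e^{-3kL}$,
$$\Big|\sum_{j>D_k}\rho^jf_j(y)\Big|\le e^{-5k}Ef\quad\text{for all }k\text{ and all monomials }f\text{ of degree}\le k. \tag{9}$$

*Low degrees.* The sum of the squares of the orthonormal Hermite polynomials of degree at most $D$ has mean at most $(m+1)^D\le e^{DL}$, and it equals 1 if $D=0$. Outside a set of probability at most $\sum_{D\ge1}e^{-3DL}$, its value at $y$ is at most $e^{4DL}$ for every $D$. The Cauchy–Schwarz inequality then gives
$$\Big|\sum_{j\le D_k}\rho^jf_j(y)\Big|\le e^{2\theta kL}\|f\|_2\quad\text{for all }k\text{ and all functions }f. \tag{10}$$

The two exceptional sets have total probability at most $e^{-L}$. Fix $y$ outside them.

*Moments of linear forms.* Let $\lambda\ge0$ be any unit vector, which may depend on $y$. Put $\Lambda=\langle\lambda,V\rangle$ and $b=\langle\lambda,\delta\rangle$. Since $D_1=0$, Eq. (9) gives
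$$|E[\Lambda\mid y]-b|\le e^{-5}b. \tag{11}$$
For even $k$, let $f=(\Lambda-b)^k$. Subgaussianity gives $\|f\|_2\le(C\sigma\sqrt k)^k$. Replacing the coefficients of the monomials in $f$ by their absolute values produces $(\Lambda+b)^k$, whose mean is at most $(2b+C\sigma\sqrt k)^k$. Apply Eq. (10) to $f$ and Eq. (9) to its monomials. With $\tau=C\sigma e^{2\theta L}$, we obtain
$$E\big[(\Lambda-b)^k\mid y\big]^{1/k}\le b/50+\tau\sqrt k\quad\text{for all even }k. \tag{12}$$

*Change of measure.* We claim that, for every $\nu$,
$$|E_\nu\Lambda-b|\le b/2+C\tau\sqrt{\mathrm{KL}(\nu\|P_y)}. \tag{13}$$
By Eq. (12), the variable $Q=(|\Lambda-b|-b/4)^+$ satisfies $P_y(Q>e\tau\sqrt k)\le e^{-k}$ for even $k$. Thus $E[\exp(Q^2/(C_1\tau)^2)\mid y]\le2$ for an absolute constant $C_1$. Eq. (2) gives
$$E_\nu Q\le C_1\tau\big(1+\sqrt{\mathrm{KL}(\nu\|P_y)}\big),$$
which proves Eq. (13) when $b\ge4C_1\tau$. When $b<4C_1\tau$, the right side of Eq. (12) is at most $C\tau\sqrt k$, so $\Lambda$ is $C\tau$-subgaussian under $P_y$. Then Eq. (13) follows from Eqs. (3) and (11).

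Finally, take $\lambda$ in Eq. (13) proportional to each nonzero positive part in Eq. (8). □

### 4.3. The coupling

Every centered subgaussian vector is, up to a constant factor, a sum of three standard Gaussian vectors, and two do not suffice in general [9]. Our application allows only two, and one of them must be independent of the given vector. In exchange, we may reduce its coordinates.

**Theorem 2.** *Let $V\in[0,1]^m$ be finite-valued and 1-subgaussian, and let $\eta\in(0,1/2]$. There is a deterministic vector $u$ with*
$$\exp\big(-C\log^{2/3}(m/\eta)\big)\,EV\le u\le1/10,$$
*and there are random vectors $W$ and $X$, such that*

(i) *$W\sim N(0,I_m)$ is independent of $V$;*

(ii) *$X\sim N(u,I_m)$;*

(iii) *$X\ge W$ and $E|(X-W-V)^+|^2\le\eta$.*

**Proof.** Let $L=C_0\log(m/\eta)$ with $C_0$ a large absolute constant, and put
$$\theta=L^{-1/3},\quad\rho=e^{-10/\theta}/L,\quad\kappa=e^{-L^{2/3}},\quad\sigma=\kappa^6,\quad h=2\sigma e^{-L}.$$
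The vector $\tilde V=\sigma V+h\mathbf 1$ lies in $[h,e^Lh]^m$ and is $\sigma$-subgaussian. Let $\delta=E\tilde V$. For this vector, the coefficient on the right of Eq. (8) is $C\kappa^8\le\kappa^6$.

We proceed in rounds, shrinking a remainder in each, as is done for set systems in [1]. After $k$ rounds we will have
$$X=W+A+Z,\qquad0\le A\le3k\tilde V,\qquad0\le Z\le\delta, \tag{14}$$
where $W\sim N(0,sI)$ is independent of $V$, $X\sim N(\delta,sI)$, $1\le s\le(3/\rho^2)^k$, and $Z$ is finite-valued. Initially $s=1$, $A=0$ and $Z=\delta$. We show that one round replaces $Z$ by a vector $Z'$ with
$$E|Z'|^2\le\kappa^{1/4}E|Z|^2+2me^{-L}. \tag{15}$$

*Step 1: add noise.* Let $y=X+N$, with an independent $N\sim N(0,s(\rho^{-2}-1)I)$. Lemma 4 applies to $\tilde V$ and the standardized versions of $X$ and $y$. If $y$ is exceptional, let $S$ be constant, set $a=0$ and go to Step 3.

*Step 2: locate the remainder.* This step is conditional on a non-exceptional $y$. Put $\omega=(V,Z)$ and $\zeta^2=E|Z|^2$.

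Apply Lemma 2 to $Z$ with parameter $\kappa^2$. This gives $S_1$ with $\mathrm I(\omega;S_1)\le\zeta^2/(2\kappa^4)$. Define
$$z^*=E[Z\mid S_1],\qquad a=2z^*/\delta\in[0,2]^m,\qquad\xi=(Z,a\tilde V)\in[0,1]^{2m}.$$
Conditionally on $S_1$, apply Lemma 2 to $\xi$ with parameter $\kappa$ to obtain $S_2$, and let $S=(S_1,S_2)$. Then $\xi$ is $\kappa$-subgaussian given $S$, and
$$\mathrm I(\omega;S_2\mid S_1)\le Q/(2\kappa^2),\qquad Q=E\big|E[\xi\mid S]\big|^2.$$

Let $\Delta$ be the distance of $E[\tilde V\mid S]$ from the box $[\delta/2,3\delta/2]$. Averaging Eq. (8) over the conditional laws given $S$ yields
$$E\Delta^2\le\kappa^6\,\mathrm I(\omega;S)\le\kappa^2\zeta^2+\kappa^4Q.$$
On the other hand, $|aE[\tilde V\mid S]|\le3|z^*|+2\Delta$, so $Q\le19\zeta^2+8E\Delta^2$. Since $\kappa$ is small, we conclude that
$$Q\le20\zeta^2,\qquad E\Delta^2\le2\kappa^2\zeta^2,\qquad E\big|E[Z\mid S]-z^*\big|^2\le20\kappa^2\zeta^2. \tag{16}$$
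The last bound uses Eq. (3) given $S_1$, which bounds its left side by $2\kappa^4\,\mathrm I(\omega;S_2\mid S_1)$.

*Step 3: exchange the remainder for a multiple of $\tilde V$.* We use the fact, familiar from models of insider trading [11], that a drift is invisible when its conditional mean is zero.

Let $B^1,B^2,B^3$ be new independent Brownian motions in $\mathbb R^m$. With $\xi=(Z,a\tilde V)$, put $Y_t=t\xi+(B^1_t,B^2_t)$. Let $\mathcal F_t$ be generated by $y$, $S$ and the paths of $Y$ and $B^3$ up to time $t$. Define
$$(z_t,v_t)=E[\xi\mid\mathcal F_t],\qquad(\beta^1_t,\beta^2_t)=Y_t-\int_0^t(z_{t'},v_{t'})\,dt'.$$
The innovations theorem [8] states that $(\beta^1,\beta^2,B^3)$ is a standard Brownian motion in the filtration $(\mathcal F_t)$.

Let $c_t=\min(1,z_t/v_t)$, with value 1 where $v_t=0$. With coordinatewise integrals, set
$$\begin{aligned}
G&=-\beta^1_1+\int_0^1c_t\,d\beta^2_t+\int_0^1\sqrt{1-c_t^2}\,dB^3_t,\\
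H&=-B^1_1+\int_0^1c_t\,dB^2_t+\int_0^1\sqrt{1-c_t^2}\,dB^3_t.
\end{aligned}$$
By Lévy's characterization in $(\mathcal F_t)$, the vector $G$ is $N(0,2I)$ and independent of $y$. Now use the larger filtration generated by the Brownian motions, with all earlier variables included at time zero. The same characterization shows that $H$ is $N(0,2I)$ and independent of $(V,W,N)$.

Since $c_tv_t=\min(z_t,v_t)$, subtraction gives
$$G-H=-Z+A'+Z',\qquad A'=a\tilde V\int_0^1c_t\,dt,\qquad Z'=\int_0^1(z_t-v_t)^+dt.$$
Here $0\le A'\le2\tilde V$ and $0\le Z'\le\delta$. Consequently
$$y+G=(W+N+H)+(A+A')+Z'.$$
Both $y+G$ and $W+N+H$ are Gaussian with covariance $(s/\rho^2+2)I$. The former has mean $\delta$, and the latter is centered and independent of $V$.

Round the coordinates of $Z'$ down to multiples of $h$, and add the difference to $A'$. This difference is at most $\tilde V$, so Eq. (14) holds with $k+1$ in place of $k$.

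*Step 4: bound the new remainder.* Rounding only decreases $|Z'|$. Condition again on a non-exceptional $y$. Since $z_t-v_t$ is a martingale, $E|Z'|^2\le E|(z_1-v_1)^+|^2$. Also $z^*-v_0=a(\delta/2-E[\tilde V\mid S])$, so that
$$|(z_1-v_1)^+|\le|z_1-z_0|+|v_1-v_0|+|z_0-z^*|+2\Delta.$$
Given $S$, the endpoint $Y_1$ is sufficient for $\xi$, so Lemma 3 bounds the first two terms. Eq. (16) bounds the other two. Altogether,
$$E|Z'|^2\le C\kappa^{1/2}L^{1/4}(\zeta^2+me^{-2L})\le\kappa^{1/4}\zeta^2+me^{-L}.$$
The exceptional values of $y$ contribute at most $e^{-L}|\delta|^2\le me^{-L}$. This proves Eq. (15).

*Conclusion.* After $k=\lceil4L^{1/3}\rceil$ rounds, we have $E|Z|^2\le5me^{-L}$ and $\sqrt s/\sigma\le\exp(CL^{2/3})$. Since $3k\sigma\le1$, we also have $A\le V+2e^{-L}\mathbf 1$. Divide $W$ and $X$ by $\sqrt s\ge1$ and put $u=\delta/\sqrt s$. The expectation in (iii) is then at most $8me^{-2L}+10me^{-L}\le\eta$, and the other assertions follow from Eq. (14). □

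## 5. Robust classification

We first show that the intervals of Section 3 cannot be substantially shortened, and then identify the cases that can be classified. From now on,
$$K=\exp\big(C\log^{2/3}(2mn)\big)=(mn)^{o(1)}.$$

### 5.1. Optimality of the intervals

The coupling turns a subgaussian vector into a family of naive Bayes models that produce similar databases.

**Lemma 5.** *Let $V(R)\in[0,2]^m$ be 1-subgaussian, with $E\sum_{i\notin R}V_i^2\le k/n$ for some $k\ge1$. Let $p\in[1/4,3/4]^m$, and let $Q_0$ be the law of $\mathcal D$ under $p$ when data are MCAR with pattern distribution $\pi$. For every $s\in\{-1,1\}^m$, there are $p^s\in\Theta$ and a deletion process with pattern distribution $\pi$, giving a law $Q_s$ of $\mathcal D$, such that*
$$s_i(p^s_i-p_i)\ge EV_i/K\quad\text{for all }i,\qquad\mathrm{KL}(Q_s\|Q_0)\le k/50.$$

**Proof.** Apply Theorem 2 to $V/10$ with $\eta=1/(100n)$. Generate $(W,X)$ conditionally independently of $R$ given $V$, so that $W$ is independent of $R$. Let $N$ be an independent standard Gaussian vector and $\Phi$ the normal distribution function. With $\tau_i=-\sqrt2\,\Phi^{-1}(p_i)$, define
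$$x_i^0=1\{s_i(W_i+N_i)>\tau_i\},\qquad x_i^s=1\{s_i(X_i+N_i)>\tau_i\}.$$
The case $x^0$ has independent attributes with means $p$ and is independent of $R$. The case $x^s$ also has independent attributes, with means
$$p_i^s=\Phi\big(\Phi^{-1}(p_i)+s_iu_i/\sqrt2\big).$$
Thus $u_i/5\le s_i(p_i^s-p_i)\le0.03$. The conditional law of $R$ given $x^s$ defines the deletion process.

Given $(R,W,X)$, the restrictions of $X+N$ and $W+N$ to the complement of $R$ are Gaussian with identity covariance. By data processing, the relative entropy for one incomplete case is at most
$$\frac12E\sum_{i\notin R}(X_i-W_i)^2\le\frac1{100}E\sum_{i\notin R}V_i^2+\eta\le\frac k{50n}.$$
Summing over the $n$ independent cases completes the proof. □

**Theorem 3.** *For all $m$, $n$ and $\pi$, every valid interval estimator has the following properties.*

(i) *For some $p\in\Theta$ and some deletion process with pattern distribution $\pi$, its expected width is at least $\Psi_n(\pi)/K$.*

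(ii) *Suppose that data are in fact MCAR with pattern distribution $\pi$. For every $p\in[1/4,3/4]^m$ and every case $e$, with probability at least $0.6$ the interval $I(e)$ contains both points $\ell_p(e)\pm\Psi_{mn}(\pi)/K$.*

*Both statements hold even if validity is required only for processes with pattern distribution $\pi$.*

**Proof.** (i) Take $V$ from Lemma 1. Since $\Psi_n(\pi)\ge m/\sqrt n$, the coordinates with $EV_i<1/(2\sqrt n)$ contribute at most $\Psi_n(\pi)/2$ to $\sum_iEV_i$. Group the other coordinates dyadically by the size of $EV_i$. One group $J$, with $d=\min_{i\in J}EV_i$, satisfies
$$|J|\,d\ge\Psi_n(\pi)/(C\log 2n).$$

Set the coordinates of $V$ outside $J$ to zero, and apply Lemma 5 with $k=|J|$ and all $p_i=1/2$. Draw $s$ uniformly and $\mathcal D$ from $Q_s$. The signs are independent, so
$$\sum_{i\in J}\mathrm I(s_i;\mathcal D)\le\mathrm I(s;\mathcal D)\le|J|/50.$$
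Let $\hat p$ be a point of $\Theta$ with $\ell_{\hat p}(e)\in I(e)$ for all $e$, or any point if none exists. Guess $s_i$ by the sign of $\hat p_i-1/2$, breaking ties arbitrarily. By Pinsker's inequality, this guess is wrong with probability at least $1/2-\sqrt{\mathrm I(s_i;\mathcal D)/2}$.

The expected proportion of wrong guesses in $J$ is therefore at least $0.4$, and the proportion is at least $0.2$ with probability at least $1/4$. With probability at least $0.15$, this happens and all intervals contain their targets. By Eq. (1), the width is then at least $\|\hat p-p^s\|_1\ge0.2|J|d/K$. Choose the worst $s$ and absorb the constant and logarithmic factors into $K$.

(ii) Take $V$ from Lemma 1 with $mn$ in place of $n$. Apply Lemma 5 with $k=1$ and the two sign vectors $s=\pm(2e-1)$. One alternative raises $\ell_p(e)$ by at least $\Psi_{mn}(\pi)/K$, and the other lowers it by at least as much. By Pinsker's inequality, each $Q_s$ is within $0.1$ of $Q_0$ in total variation. Under $Q_0$, the interval $I(e)$ thus contains each alternative value with probability at least $0.8$, and both with probability at least $0.6$. □

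Theorems 1 and 3(i) together give the main result:
$$\frac{\Psi_n(\pi)}{K}\ \le\ \inf_{\text{valid estimators}}\ \ \sup_{\substack{p\in\Theta,\ \text{processes with}\\ \text{pattern distribution }\pi}}E[\text{width}]\ \le\ 430\,\Psi_n(\pi).$$
Part (ii) shows that, apart from a smaller sampling term, this width must be paid for every single case, even when the deletion is harmless.

### 5.2. Which cases can be classified?

Consider two classes with known prior probabilities, $n$ training cases each, and pattern distributions $\pi_1$ and $\pi_2$. The *margin* of a case is the absolute value of its true posterior log-odds.

**Definition 3** (*Safety*). A classifier that may abstain is *safe* if, for all parameters in $\Theta$, all deletion processes and every case, it announces a class of strictly smaller posterior probability with probability at most $0.2$.

The strong dominance rule of [18] announces a class when its posterior interval lies above that of the other class. Equivalently, the interval for the log-odds must exclude zero.

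**Theorem 4.**

(i) *Strong dominance applied to the intervals of Theorem 1 is safe. Under any process with pattern distributions $\pi_1,\pi_2$, with probability at least $0.7$ it announces the more probable class for all cases of margin greater than $4300(\Psi_n(\pi_1)+\Psi_n(\pi_2))$.*

(ii) *Suppose that data are MCAR and the parameters lie in $[1/4,3/4]^m$. On any case of margin less than $\max_c\Psi_{mn}(\pi_c)/K$, every safe classifier announces each class with probability at most $0.3$.*

**Proof.** With probability at least $0.8$, the intervals of both classes contain their targets, which gives safety. By Markov's inequality, the sum of the two widths exceeds the threshold in (i) with probability at most $0.1$. This proves (i).

For (ii), perturb the class attaining the maximum as in the proof of Theorem 3(ii). Either class can be made the less probable one while the law of the database changes by at most $0.1$ in total variation. Safety under these two alternatives gives the bound. □

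## 6. Evaluation

This section evaluates the optimal width analytically for some natural pattern distributions. We assume $m\le n\le m^{O(1)}$, so that $K=m^{o(1)}$.

### 6.1. Methods

The weighting $w_i(R)=1\{i\notin R\}$ gives $\Psi_n(\pi)\le2E|R|+m/\sqrt n$. Up to a constant and the sampling error, the estimator of Theorem 1 is thus never wider on average than the RBC.

A sharper bound follows from the information argument of Russo and Zou [19]. If $w(R)$ has entropy $\mathcal H$, Eq. (3) gives $E|E[\varepsilon\mid w(R)]|^2\le2\mathcal H$ under every coupling. If also $\bar w_i=1$ and $\|w_i\|_\pi^2\le2$ for all $i$, the Cauchy–Schwarz inequality yields
$$\Psi_n(\pi)\le2\sqrt{m\mathcal H}+m\sqrt{2/n}. \tag{17}$$

For a lower bound, suppose that the attributes form blocks of size $b$ whose patterns are independent. The vector $V=b^{-1/2}1_R$ has norm at most 1 on each block, so it is 1-subgaussian by Hoeffding's lemma. The proof of Theorem 3(ii) then shows that, under MCAR, every valid estimator has
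$$\text{width}\ \ge\ E|R|/(K\sqrt b)\quad\text{with probability at least }0.6. \tag{18}$$

### 6.2. Results and discussion

Table 1 follows from Eqs. (17) and (18). The first three rows use $w_i=1\{i\notin R\}/P(i\notin R)$. The last row uses weight 2 on complete blocks and weight 0 elsewhere.

Table 1. Optimal width, up to a factor $m^{o(1)}$. In every row the RBC has width at least of order $m$.

| Pattern distribution | Optimal width |
|---|---|
| Each entry is missing independently with probability $1/2$ | $m$ |
| Each of $B$ equal blocks is missing independently with probability $1/2$ | $\sqrt{mB}$ |
| With probability $1/2$, all attributes from a uniformly random position onward are missing | $\sqrt m$ |
| Each of $\sqrt m$ equal blocks, independently with probability $1/2$, loses a uniformly random nonempty subset | $m^{3/4}$ |

The first two rows have the same missing rate for every attribute. These rates govern the width of the RBC, but they do not determine what can be learned.

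In the last row, the three standard treatments all fail. Complete cases have probability $2^{-\sqrt m}$, and the RBC has width at least of order $m$. Frequencies computed from all reported entries can also have $\ell_1$ error of order $m$. To see this, let $p_i=1/2$, and let each damaged block lose exactly its ones, or a uniformly random nonempty subset if it has none. The pattern distribution is as stated, and the frequencies are close to $1/3$. The optimal order is attained by discarding the reported entries of the damaged blocks.

The estimator uses $\pi$ to choose its weights, although its validity does not depend on $\pi$ being correct. Some such knowledge is necessary. Draw $100n^2$ independent uniform subsets, and let $\pi'$ be uniform on the list of these subsets and their complements. By Eq. (17), $\Psi_n(\pi')\le m^{1/2+o(1)}$. Unless two cases select the same complementary pair, which has probability at most $0.005$, the patterns averaged over the draw are independent and uniform. The averaged MCAR database is thus within $0.005$ in total variation of that in the first row. By Eq. (18), any single valid estimator has expected width at least $m^{1-o(1)}$ under some $\pi'$.

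## 7. Conclusions

This paper determined the price of making no assumption about the missing data mechanism in a naive Bayes classifier, for every distribution of missing patterns and up to a subpolynomial factor. The price is the pattern width $\Psi_n(\pi)$. It can be polynomially smaller than the width obtained from all completions, and it is attained by weighted frequencies.

The guarantee differs in kind from that of the RBC: it holds with a stated probability and requires the naive Bayes model to be correct. We assumed reported classes and binary attributes with probabilities bounded away from 0 and 1. The program in Eq. (6) can have exponential size, and no efficient algorithm for general $\pi$ is claimed. It remains open whether $K$ can be made polylogarithmic, and whether a similar characterization holds for general Bayesian network classifiers.
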